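# Doubly Exponential Identification Horizons for Certainty Equivalence Control of Markov Jump Systems

Claude

*Autonomous unpublished manuscript*

Abstract— **In this paper, we ask how long an unknown Markov jump linear system (MJLS) with $d$ modes must be identified before its certainty equivalence controller is stabilizing. We consider Gaussian noise, identity cost weights, matrix entries in $\{0,\pm1,\pm2\}$, and transition probabilities in $\{0,\frac12,1\}$. For the switched least squares algorithm of Sayedana, Afshari, Caines, and Mahajan, initialized with the optimal gain, the worst-case horizon in fixed dimensions is $2^{2^{\Theta(d)}}$ when the state has at least two coordinates, and at most $2^{\mathcal O(d)}$ when it has one. We also construct three-dimensional systems that admit deadbeat control, yet on which every learner must incur doubly exponential cost to find a stabilizing gain. Even when such a gain is supplied, the minimax expected regret is at least $2^{2^{\Omega(d)}}\sqrt T$ for large $T$.**

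## I. Introduction

Adaptive controllers commonly collect data for some time and then treat the fitted model as exact. Their guarantees take effect once the model is accurate enough for its optimal gain to stabilize the true system. The length of the initial phase therefore decides when an asymptotic regret bound becomes meaningful.

For Markov jump linear systems, Sayedana, Afshari, Caines, and Mahajan [1] state a regret bound of $\mathcal O(\sqrt T\log T)$ on the event that all computed gains are stabilizing. They enlarge this event by lengthening the identification phase, but do not estimate the length required. The perturbation bounds of [2] and the finite-sample bounds of [3] depend on quantities such as the Riccati solution and the closed-loop decay rate. We study how bad the horizon can be for a system with small integer coefficients.

The closest lower bounds concern time-invariant systems and are singly exponential in the state dimension. Tsiamis et al. [4] prove such bounds for stabilization and regret, together with exponential upper bounds under a coupling condition. Zeng et al. [5] obtain one from nearby systems that have no common stabilizing gain, and Chen and Hazan [6] obtain one for black-box control. We show that switching adds a second exponential, even when the state dimension is fixed and every mode is visited frequently.

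Several ingredients are borrowed. The reduction to simultaneous stabilization follows [4], [5]. The regret argument uses a weak actuator as in [7], and Lemma 1 is a standard estimate of the kind found in [2], [8]. Doubly exponential solutions of general linear matrix inequalities go back to Khachiyan; see [9]. To produce such behavior within the coupled Riccati equations, we use Heron's square-root iteration and the midpoint recursion of complexity theory [10], [11].

### A. Contributions

All results assume standard Gaussian noise and identity cost weights.

- For the coefficient class in the abstract, we show that the worst-case identification horizon of the algorithm of [1], initialized with the optimal gain, is doubly exponential in $d$ exactly when the state dimension is at least two.
- We construct a one-parameter family of deadbeat systems on which finding a stabilizing gain requires doubly exponential cost. With bounded gains and probing power, it also requires doubly exponential time.
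- On a related deadbeat family with a known stabilizing gain, we prove a minimax lower bound of $2^{2^{\Omega(d)}}\sqrt T$ on expected regret for large $T$.
- We show that a deadbeat system in our coefficient class can lie doubly exponentially close to a non-stabilizable one. This occurs with three states or with two modes, but not with two states or with one mode.

### B. Organization

Sec. II recalls facts about MJLS, and Sec. III defines the learning problem. Sec. IV gives the constructions, Sec. V states the results, and Sec. VI concludes. Proofs are in the appendices.

### C. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_W^2=x^\intercal Wx$. The norm of a family indexed by modes is the largest norm of its members. The vectors $e_i$ form the standard basis, and $x(i)$ is the $i$-th coordinate of $x$. Positive constants $c,C$ may change between occurrences. They are absolute, except in Theorem 2 and its proof, where they may depend on the fixed state and input dimensions. Throughout,
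$$k\ge4,\qquad N=2^k .$$

## II. Background on Markov Jump Linear Systems

### A. Stability

Consider
$$x_{t+1}=A_{s_t}x_t+B_{s_t}u_t+w_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m. \tag{1}$$
The mode $s_t$ is an irreducible aperiodic Markov chain on $d$ states, with transition matrix $H$ and stationary distribution $\rho$. The $w_t$ are i.i.d. $\mathcal N(0,I)$ and independent of the modes. Write $\theta=\{[A_s,B_s]\}_s$. The per-step cost is $\|x_t\|^2+\|u_t\|^2$.

**Definition 1.** *A gain $L=\{L_s\}$ is* stabilizing *if the noise-free system with $u_t=-L_{s_t}x_t$ satisfies $\sum_t\mathbb E\|x_t\|^2<\infty$ from every initial state and mode. It is* deadbeat *if this system reaches zero in a bounded number of steps along every possible mode sequence. A system is* stabilizable*, respectively* deadbeat*, if it has such a gain.*

The first property is equivalent to mean square stability [12].

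### B. Optimal control

For a family $\{W_s\}$, put $\bar W_s=\sum_{s'}H_{ss'}W_{s'}$. The total expected noise-free cost of a stabilizing gain from $(x,s)$ is $\|x\|^2_{W_s}$, where
$$W_s=I+L_s^\intercal L_s+F_s^\intercal\bar W_sF_s,\qquad F_s=A_s-B_sL_s. \tag{2}$$
Its average cost in (1) is $\sum_s\rho_s\operatorname{Tr}W_s$. Other gains are assigned infinite average cost.

If $\theta$ is stabilizable, there is a stabilizing optimal gain $L^\theta$ whose cost matrices satisfy $I\preceq P_s\preceq W_s$ for every stabilizing $L$ [12]. Moreover,
$$L^\theta_s=(I+B_s^\intercal\bar P_sB_s)^{-1}B_s^\intercal\bar P_sA_s, \tag{3}$$
$$\|x\|^2+\|u\|^2+\|A_sx+B_su\|^2_{\bar P_s}=\|x\|_{P_s}^2+\|u+L_s^\theta x\|^2_{I+B_s^\intercal\bar P_sB_s}. \tag{4}$$

**Lemma 1.** *If $\|\theta'-\theta\|\le1/(12\|P\|)$, then $\theta'$ is stabilizable, $L^{\theta'}$ stabilizes $\theta$, and the optimal cost matrices of $\theta'$ satisfy $\frac23P_s\preceq P'_s\preceq\frac43P_s$.*

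Appendix I contains the proof.

## III. The learning problem

### A. Identification horizon

The learner knows $H$ and observes $(x_t,s_t)$. The system starts at $x_1=0$ in any fixed mode.

The algorithm of [1] is given a stabilizing gain $\bar L$. For $T$ steps it applies
$$u_t=-\bar L_{s_t}x_t+\nu_t,\qquad \nu_t\ \text{i.i.d.}\ \mathcal N(0,T^{-1/2}I). \tag{5}$$
It then computes the switched least squares estimate $\hat\theta$, which is equivalent to regressing $x_{t+1}$ on $(x_t,u_t)$ separately in each mode. Its next gain is $\hat L=L^{\hat\theta}$. To define this rule everywhere, we take the minimum-norm regression solution and set $\hat L=0$ if $\hat\theta$ is not stabilizable.

**Definition 2.** *Let $p_T(\theta,\bar L)$ be the probability that $\hat L$ stabilizes $\theta$. The* identification horizon *is*
$$T_0(\theta)=\min\{T:p_T(\theta,L^\theta)\ge\tfrac12\}.$$

This definition favors the algorithm: it starts from the optimal gain, and only its first update must succeed. The event $\mathcal A_0$ on which [1] bounds regret requires every update to succeed, so its probability is at most $p_T(\theta,\bar L)$.

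### B. Regret definition

The expected regret $\mathcal R_T(\theta)$ is the expected cost of the learner over $T$ steps minus that of $L^\theta$. It is the mean of the regret used in [1]. A learner may be any randomized, history-dependent policy.

### C. Elementary systems

Some normalization is necessary, because arbitrary real coefficients can make even a scalar system arbitrarily hard.

**Definition 3.** *A system is* elementary *if it is stabilizable, all entries of $A_s,B_s$ belong to $\{0,\pm1,\pm2\}$, and all entries of $H$ belong to $\{0,\frac12,1\}$.*

## IV. Two families of hard systems

In the tables below, "or" means a fair coin toss. A *round* runs from one visit to a designated starting mode to the next. Both chains are irreducible and have round lengths that differ by one, so they are aperiodic.

Without noise, the state at the end of a round is a multiple of $e_1$. Under a gain $L$, subsequent rounds multiply it by i.i.d. scalars, whose second moment we denote by $M(L)$. Since rounds have bounded length,
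$$L\text{ is stabilizing}\iff M(L)<1. \tag{6}$$

### A. A planar system

Let $n=2$, $m=1$, $d=4k+2$, and $E=e_1e_1^\intercal$. Rounds start at $\mathsf h_k$.

| Mode | $A_s$ | $B_s$ | Next mode |
|---|---|---|---|
| $\mathsf a_i$, $1\le i<k$ | $E$ | $0$ | $\mathsf a_{i-1}$ or $\mathsf h_{i-1}$ |
| $\mathsf h_i$, $1\le i\le k$ | $E$ | $e_2$ | $\mathsf p_i$ or $\mathsf m_i$ |
| $\mathsf p_i$, $1\le i\le k$ | $e_1[1\ \ 1]$ | $0$ | $\mathsf a_{i-1}$ |
| $\mathsf m_i$, $1\le i\le k$ | $e_1[1\ \ {-1}]$ | $0$ | $\mathsf h_{i-1}$ |
| $\mathsf a_0$ | $2E$ | $0$ | $\mathsf h_k$ or $\mathsf z$ |
| $\mathsf h_0$ | $E$ | $0$ | $\mathsf h_k$ or $\mathsf z$ |
| $\mathsf z$ | $0$ | $0$ | $\mathsf h_k$ |

Every mode has stationary probability at least $1/(3d)$. A coin toss takes the arithmetic mean of two second moments, and an optimized input followed by a coin toss takes their harmonic mean. Together they perform Heron's iteration, which doubles the number of correct digits at each level.

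**Proposition 1.** *The planar system is elementary and satisfies $\|L^\theta\|\le1$. Every stabilizing gain satisfies*
$$|L_{\mathsf h_1}e_1-\tfrac35|<2\cdot3^{-N/2}.$$

### B. A deadbeat family

The planar system is only barely stabilizable. The next family shows that slow closed-loop decay is not needed for hardness.

Let $n=3$, $m=1$, and $d=2k+4$. For $\alpha\in[2,3]$ and $\beta\in[0,1]$, define $\theta(\alpha,\beta)$ as follows. Rounds start at $\mathsf o_1$.

| Mode | $A_sx+B_su$ | Next mode |
|---|---|---|
| $\mathsf o_1$ | $(2x(1),\,u,\,2x(2))$ | $\mathsf o_2$ |
| $\mathsf o_2$ | $(2x(1),\,u,\,2x(2))$ | $\mathsf l_1$ or $\mathsf r_1$ |
| $\mathsf l_i$, $1\le i\le k$ | $(2x(1),\,u,\,2x(2))$ | $\mathsf l_{i+1}$ or $\mathsf r_{i+1}$; $\mathsf c$ if $i=k$ |
| $\mathsf r_i$, $1\le i\le k$ | $(2x(2),\,u,\,2x(3))$ | as for $\mathsf l_i$ |
| $\mathsf c$ | $(x(3)-\alpha x(1)+\beta u,\,0,\,0)$ | $\mathsf o_1$ or $\mathsf z$ |
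| $\mathsf z$ | $0$ | $\mathsf o_1$ |

Every mode has stationary probability at least $1/(d+3)$. During a round, the controller supplies the last term of a sequence and then successive midpoints. The chain repeatedly chooses a half, and finally checks the ratio of two adjacent terms. Thus $k$ coin tosses enforce $2^k$ multiplications.

**Proposition 2.** *The family has the following properties.*

1) *For each $\alpha$, there is a gain $\bar L^\alpha$ with $\bar L^\alpha_{\mathsf c}=0$ that is deadbeat for $\theta(\alpha,\beta)$ for all $\beta$. In particular, $\theta(2,0)$ is elementary.*
2) *If $L$ stabilizes $\theta(\alpha,0)$, then $|L_{\mathsf o_1}e_1|\ge2^N$.*
3) *If $L$ stabilizes both $\theta(\alpha,0)$ and $\theta(\alpha',0)$, then $|\alpha-\alpha'|<2^{-N}$.*

Both propositions are proved in Appendix I.

## V. The main results

### A. Horizon of the certainty equivalence algorithm

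**Theorem 1.** *Let $\theta$ be the planar system, and let $\bar L$ be any stabilizing gain with $\|\bar L\|\le1$, such as $L^\theta$. For every $T\ge1$,*
$$p_T(\theta,\bar L)\le C^k\,T^2\,3^{-N/8}.$$

See Appendix II for the proof. The next theorem shows that neither the double exponential nor the state dimension can be improved.

**Theorem 2.** *Fix $n$ and $m$. Let $T^*(d)$ be the maximum of $T_0(\theta)$ over elementary systems with $d$ modes.*

1) *If $n\ge2$, then for all sufficiently large $d$,*
$$2^{c\,2^{d/4}}\le T^*(d)\le2^{2^{Cd}}.$$
2) *If $n=1$, then $T^*(d)\le2^{Cd}$.*

See Appendix III for the proof.

### B. Lower bounds for general learners

We first consider learners that have no stabilizing gain.

**Theorem 3.** *Suppose a learner knows that the system is $\theta(\alpha,0)$ for some $\alpha\in[2,3]$, runs it for $T$ steps, and outputs a gain $\hat L$ of any size. There is an $\alpha$ for which the following hold.*

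1) *With no restriction on the inputs,*
$$\mathbb P_\alpha\Big(\hat L\text{ is stabilizing and }\sum_{t\le T}\|x_t\|^2\le2^N\Big)\le2\cdot2^{-N/4}.$$
2) *Suppose that, on every system of the family, $|u_t|\le\Gamma(\|x_t\|+|\nu_t|)$ for some $\Gamma\ge2$ and some process with $\mathbb E\nu_t^2\le1$. If*
$$\log_2(2T)\le\frac{cN}{k\log_2\Gamma},$$
*then $\hat L$ is stabilizing with probability at most $1/3$.*

See Appendix IV for the proof. Part 2 covers all inputs of bounded power, as well as the adaptive linear policies of [1] with bounded gains and probing variances.

A known stabilizing gain leaves the following obstructions.

**Theorem 4.** *Suppose a learner knows that the system is $\theta_\beta=\theta(2,\beta)$ for some $\beta\in[0,1]$, and is given the deadbeat gain $\bar L$ of Proposition 2 for $\alpha=2$.*

1) *Let $k$ be sufficiently large and $\beta=2^{-N/2}$. Suppose the learner outputs $\hat L$ after $T$ steps, and that $\mathbb E\sum_{t\le T}|u_t+\bar L_{s_t}x_t|^2\le2^N$ on $\theta_0$. Then at least one of the following has probability at least $1/4$:*
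   - *on $\theta_0$, the gain $\hat L$ is not stabilizing;*
   - *on $\theta_\beta$, its average cost is at least $2^{N/2}$ times the optimum.*
2) *For every $T$ above a threshold depending only on $k$, there is a $\beta_T\le T^{-1/4}$ such that every learner satisfies*
$$\max\{\mathcal R_T(\theta_0),\mathcal R_T(\theta_{\beta_T})\}\ge\frac{4^N}{300\sqrt k}\sqrt T.$$

See Appendix V for the proof. Part 1 applies to the experiment (5) for every $T\le4^N$, whatever estimator is used.

**Remark 1.** The optimal average cost of $\theta_0$ is itself doubly exponential. Theorem 4(2) bounds absolute regret, not regret divided by that cost. It is a local minimax statement in expectation, and the second system depends on $T$.

### C. Stabilizability margins of deadbeat systems

Let $\delta(\theta)$ be the distance from $\theta$ to the set of non-stabilizable parameters with the same $H$. The estimation radius $\delta_\theta$ required in [1, Sec. VI-B] is at most $\delta(\theta)$.

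**Theorem 5.** *The following hold for elementary deadbeat systems.*

1) *If $n\le2$, then $\delta(\theta)\ge2^{-Cd^2}$.*
2) *If $d=1$, then $\delta(\theta)\ge(2n)^{-Cn^2}$.*
3) *There is one with $n=3$, $m=1$, $d=2k+4$, and $\delta(\theta)\le2^{-2^k}$.*
4) *There is one with two i.i.d. equiprobable modes, $n=3k+7$, $m=k+2$, and $\delta(\theta)\le2^{-2^k}$.*

See Appendix VI for the proof.

## VI. Conclusion and Future Directions

For elementary MJLS of fixed dimensions with at least two states, the worst-case identification horizon of the certainty equivalence algorithm is doubly exponential in the number of modes. Doubly exponential obstacles also apply to general learners on deadbeat systems. We have not determined the constant in the second exponent, or the behavior of planar systems whose decay rate is bounded away from one. It would also be useful to identify mode graphs that guarantee a singly exponential horizon.

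## References

[1] B. Sayedana, M. Afshari, P. E. Caines, and A. Mahajan, "Relative almost sure regret bounds for certainty equivalence control of Markov jump systems," in *IEEE Conference on Decision and Control*, 2023.

[2] Z. Du, Y. Sattar, D. A. Tarzanagh, L. Balzano, S. Oymak, and N. Ozay, "Certainty equivalent quadratic control for Markov jump systems," arXiv:2105.12358, 2021.

[3] Y. Sattar, Z. Du, D. A. Tarzanagh, L. Balzano, N. Ozay, and S. Oymak, "Identification and adaptive control of Markov jump systems: Sample complexity and regret bounds," arXiv:2111.07018, 2021.

[4] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Conference on Learning Theory*, 2022.

[5] X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, "On the hardness of learning to stabilize linear systems," arXiv:2311.11151, 2023.

[6] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Conference on Learning Theory*, 2021.

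[7] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," in *International Conference on Machine Learning*, 2020.

[8] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," in *International Conference on Machine Learning*, 2020.

[9] G. Pataki and A. Touzov, "How do exponential size solutions arise in semidefinite programming?" *SIAM J. Optim.*, vol. 34, 2024.

[10] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Comput. Syst. Sci.*, vol. 4, 1970.

[11] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *ACM Symposium on Theory of Computing*, 1973.

[12] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[13] S. Basu and M.-F. Roy, "Bounding the radii of balls meeting every connected component of semi-algebraic sets," *J. Symbolic Comput.*, vol. 45, 2010.

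## Appendix I
## Proofs of Lemma 1 and Propositions 1 and 2

*Proof of Lemma 1.* Let $L$ stabilize $\theta$ with $\|W\|\le\Lambda$, and let $\|\theta'-\theta\|\le\epsilon<1/(3\Lambda)$. Put $q=\|x\|^2+\|L_sx\|^2$. Then $\|(F_s'-F_s)x\|^2\le\epsilon^2q$ and $\|F_sx\|^2_{\bar W_s}\le\Lambda q$. Expanding the square and using (2) gives
$$\|F_s'x\|^2_{\bar W_s}\le\|x\|^2_{W_s}-(1-3\Lambda\epsilon)q.$$
Summing along trajectories shows that $L$ stabilizes $\theta'$ with cost matrices at most $W_s/(1-3\Lambda\epsilon)$.

Take $\epsilon=1/(12\|P\|)$ and $L=L^\theta$ to get $P'\preceq\frac43P$. Now exchange the two systems and take $L=L^{\theta'}$. This gain stabilizes $\theta$, and $P\preceq\frac32P'$. □

*Proof of Proposition 1.* Put $\ell_i=L_{\mathsf h_i}e_1$. Starting from $e_1$ in mode $\mathsf a_i$ or $\mathsf h_i$, let $a_i$ or $h_i$ be the second moment of the noise-free state just after level $0$. Then $a_0=4$, $h_0=1$, and
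$$a_i=\frac{a_{i-1}+h_{i-1}}2,\qquad h_i=\frac{(1-\ell_i)^2a_{i-1}+(1+\ell_i)^2h_{i-1}}2,\qquad M(L)=\frac{h_k}2.$$
The minimum of $h_i$ over $\ell_i$ is the harmonic mean of $a_{i-1}$ and $h_{i-1}$. The map
$$(a,h)\mapsto(a',h')=\Big(\frac{a+h}2,\frac{2ah}{a+h}\Big)$$
is increasing in both arguments, preserves $g=\sqrt{ah}$, and satisfies
$$\frac{g-h'}{g+h'}=\Big(\frac{g-h}{g+h}\Big)^2. \tag{7}$$
Set $q=3^{-N}$. Minimizing at every level gives $M(L)=(1-q)/(1+q)<1$. Hence the system is stabilizable.

Next, $a_1=\frac52$ and $h_1=\frac85+\frac52(\ell_1-\frac35)^2$. If $|\ell_1-\frac35|\ge2\sqrt q$, then $h_1\ge\frac85+10q$. For the pair $(\frac52,\frac85+10q)$, we have $g^2=4+25q$ and $0\le(g-h)/(g+h)\le\frac19$. Monotonicity and $k-1$ applications of (7) give
$$M(L)\ge\sqrt{1+25q/4}\;\frac{1-q}{1+q}\ge1,$$
where the last inequality holds for $q\le\frac15$. By (6), such a gain is not stabilizing.

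Finally, (3) gives $L^\theta_s=0$ whenever $B_s=0$. For some $\gamma,\gamma'\ge0$,
$$\bar P_{\mathsf h_i}=I+\gamma[1\ \ 1]^\intercal[1\ \ 1]+\gamma'[1\ \ {-1}]^\intercal[1\ \ {-1}],\qquad i\ge1.$$
Thus $\|L^\theta_{\mathsf h_i}\|=|\gamma-\gamma'|/(2+\gamma+\gamma')\le1$. □

*Proof of Proposition 2.* Consider a noise-free round starting from a multiple of $e_1$. Write the states after $\mathsf o_1$ and $\mathsf o_2$ as
$$2(y_0,y_N,0)\quad\text{and}\quad4(y_0,y_{N/2},y_N).$$
The first $i<k$ coin tosses select a dyadic subinterval $[j,j+h]$ of $[0,N]$, with $h=N/2^i$. The state is then $2^{i+2}(y_j,y_{j+h/2},y_{j+h})$, where the latest input defines the middle term. Each integer strictly between $0$ and $N$ is the midpoint of exactly one dyadic interval. Hence this defines a single sequence $y_0,\dots,y_N$. For a fixed gain, the sequence does not depend on $\alpha$.

Put $\eta_j=y_{j+1}-\alpha y_j$. If $\beta u=0$ in mode $\mathsf c$, the state after that mode is $4N\eta_Je_1$, with $J$ uniform on $\{0,\dots,N-1\}$. It is then erased with probability $\frac12$. The second moment at the end of the round is therefore
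$$8N\sum_{j=0}^{N-1}\eta_j^2. \tag{8}$$
Telescoping also gives
$$\alpha^{-j}y_j=y_0+\sum_{i<j}\alpha^{-i-1}\eta_i. \tag{9}$$

For part 1, apply $u=2\alpha^Nx(1)$ in $\mathsf o_1$ and $u=2\alpha^{N/2}x(1)$ in $\mathsf o_2$. For $i<k$, apply $2\alpha^{N/2^{i+1}}x(1)$ in $\mathsf l_i$ and $2\alpha^{N/2^{i+1}}x(2)$ in $\mathsf r_i$. Apply zero elsewhere. Then $y_j=\alpha^jy_0$, so every $\eta_j$ vanishes. Any initial state becomes a multiple of $e_1$ by the end of the current round and is zero after the next.

For parts 2 and 3, take $y_0=1$. If $L$ is stabilizing, (6) and (8) give $|\eta_j|<\frac18$ for all $j$. By (9), $y_j\ge\frac782^j$. In particular, $|L_{\mathsf o_1}e_1|=2y_N\ge2^N$. If $L$ also stabilizes $\theta(\alpha',0)$, with residuals $\eta'_j$, then
$$|\alpha-\alpha'|\,y_{N-1}=|\eta_{N-1}-\eta'_{N-1}|<\tfrac14.$$
Hence $|\alpha-\alpha'|<2^{-N}$. □

## Appendix II
## Proof of Theorem 1

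A small rotation barely changes the law of the data, but it rotates the computed gain. We show that this is incompatible with the precision required by Proposition 1.

*Step 1: a moment bound.* Under $\bar L$, all closed-loop matrices have norm at most $2$, and rounds last at most $4k$ steps. A product $\Phi$ of at most $t$ consecutive closed-loop matrices consists of an initial segment ending a round, some complete rounds, and a final segment. If $\xi_1,\xi_2,\dots$ are the multipliers of the rounds after the initial segment, then
$$\|\Phi\|^2\le C^k\sum_{j=0}^t(\xi_1\cdots\xi_j)^2.$$
Since $M(\bar L)<1$, we obtain $\mathbb E\|\Phi\|^2\le C^k(t+1)$. Given the modes, the disturbances $w_t+B_{s_t}\nu_t$ are independent and centered, with covariance at most $2I$. Therefore $\mathbb E\|x_t\|^2\le C^kt^2$.

*Step 2: rotating the data.* Let $D=(x_{1:T+1},s_{1:T},u_{1:T})$. Let $O=O_\phi$ be rotation by $\phi\in[0,1]$, and obtain $D_\phi$ by replacing every $x_t$ with $O^\intercal x_t$. Then $D_\phi$ has the law of experiment (5) for the system $(O^\intercal A_sO,O^\intercal B_s)$ with gain $\bar L_sO$. The chain rule for relative entropy gives
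$$\begin{aligned}\mathrm{KL}(D\,\|\,D_\phi)=\frac12\sum_{t\le T}\mathbb E\Big[&\sqrt T\,\|\bar L_{s_t}(I-O)x_t\|^2\\&+\|(A_{s_t}-O^\intercal A_{s_t}O)x_t+(I-O^\intercal)B_{s_t}u_t\|^2\Big].\end{aligned}$$
By Step 1 and $\|I-O\|\le\phi$, this is at most $C^k\phi^2T^4$. Pinsker's inequality bounds the total variation distance by $C^k\phi T^2$.

Minimum-norm least squares commutes with this change of coordinates. So does the optimal gain, because the cost weights are identities. Hence $\hat L(D_\phi)=\hat L(D)O_\phi$. Define
$$f(\phi)=\hat L_{\mathsf h_1}(D)O_\phi e_1,\qquad\epsilon=2\cdot3^{-N/2},\qquad\mathcal E_\phi=\{|f(\phi)-\tfrac35|<\epsilon\}.$$
Proposition 1 gives $\mathbb P(\mathcal E_0)\ge p_T$, and consequently
$$\mathbb P(\mathcal E_\phi)\ge p_T-C^k\phi T^2. \tag{10}$$

*Step 3: few angles can succeed.* Put $\Delta=5\cdot3^{-N/4}$ and $K=3^{N/8}$, so that $K\Delta\le1$. We claim that at most two of $\mathcal E_\Delta,\dots,\mathcal E_{K\Delta}$ occur together.

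Suppose three occur, at angles $\phi-a$, $\phi$, and $\phi+b$ with $a,b\ge\Delta$. Since $f$ is a linear combination of sine and cosine,
$$f(\phi)\sin(a+b)=f(\phi-a)\sin b+f(\phi+b)\sin a.$$
Also $\sin(a+b)\le(\sin a+\sin b)\cos\Delta$. It follows that
$$\cos\Delta>\frac{3/5-\epsilon}{3/5+\epsilon}\ge1-\frac{10\epsilon}3.$$
This contradicts $\cos\Delta\le1-\Delta^2/3$ and $\Delta^2\ge10\epsilon$, proving the claim.

Summing (10) over the $K$ angles now gives
$$p_T\le\frac2K+C^kK\Delta T^2\le C^kT^23^{-N/8}.\qquad\square$$

## Appendix III
## Proof of Theorem 2

*Lower bound.* Take $k=\lfloor(d-2)/4\rfloor$. Pad the planar system with zero rows and columns to reach dimensions $n,m$. Insert up to three further zero modes after $\mathsf z$ to reach $d$ modes. The chain remains aperiodic, since a round through $\mathsf h_1$ is one step longer than the corresponding round through $\mathsf a_1$.

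Proposition 1 and Appendix II apply with the first row of the gain and rotations of the first two coordinates. Thus $p_T\ge\frac12$ requires $T^2\ge3^{N/8}/(2C^k)$. Since $N\ge2^{d/4-2}$, the lower bound follows.

The upper bounds use the following estimate.

**Lemma 2.** *An elementary system with $\Lambda=\|P\|$ satisfies $T_0(\theta)\le C^d\Lambda^8$.*

*Proof.* Run (5) with $\bar L=L^\theta$. Then $\|\bar L\|^2\le\Lambda$. Summing the responses to the individual disturbances gives $\sum_{t\le T}\mathbb E\|x_t\|^2\le C\Lambda T$.

Put $\sigma=T^{-1/4}$ and $z_t=(x_t,\nu_t/\sigma)$. For $t\ge2$, write $z_t=v_t+g_t$ with $g_t=(w_{t-1},\nu_t/\sigma)$. The vector $g_t$ is standard Gaussian and independent of the modes, $\nu_1$, and $g_2,\dots,g_{t-1}$. These variables determine $v_t$.

Let $n_s$ count visits to $s$ during $2,\dots,T$, and define
$$Z_s=\sum_{t:s_t=s}z_tz_t^\intercal,\qquad V_s=\sum_{t:s_t=s}w_tz_t^\intercal,$$
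$$G_s=\sum_{t\ge2:s_t=s}(g_tg_t^\intercal-I+v_tg_t^\intercal+g_tv_t^\intercal).$$
Then $Z_s\succeq n_sI+G_s$. Orthogonality of martingale differences gives, in Frobenius norm,
$$\sum_s\mathbb E\big[\|G_s\|_F^2+\|V_s\|_F^2\big]\le C\Lambda T.$$
With probability at least $\frac34$, all these norms are at most $C\sqrt{\Lambda T}$.

From any mode, $s$ is visited in the next $d$ steps with probability at least $2^{-d}$. Hence $n_s$ stochastically dominates a binomial variable with parameters $\lfloor(T-1)/d\rfloor$ and $2^{-d}$. If $T\ge C^d$, Chebyshev's inequality shows that all $n_s\ge8^{-d}T$ with probability at least $\frac34$.

On both events, and for $T\ge C^d\Lambda$, we have $Z_s\succeq\frac128^{-d}TI$. The error in estimating $[F_s,\sigma B_s]$ is $V_sZ_s^{-1}$, whose norm is at most $C8^d\sqrt{\Lambda/T}$. Since $A_s=F_s+B_s\bar L_s$,
$$\|\hat\theta-\theta\|\le C8^d\Lambda T^{-1/4}.$$
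For $T\ge C^d\Lambda^8$, this is at most $1/(12\Lambda)$, and Lemma 1 applies. □

*Upper bound for general $n$.* We use the following consequence of the bounds in [13]. Suppose an integer polynomial in $v$ variables has degree at most $D\ge2$ and coefficients of magnitude at most $2^\tau$, with $\tau\ge1$. If it has a real zero, then it has one of norm at most $2^{\tau D^{Cv}}$.

Substitute $W_s=Y_s^\intercal Y_s$ in (2), multiply by $2$, and add the squares of the residuals of all scalar equations. This gives an integer polynomial in the $d(n^2+nm)$ entries of $(Y,L)$. Its degree is at most $8$, and its coefficients are bounded by a polynomial in $d$. It has a real zero because $\theta$ is stabilizable.

At any zero, summing (2) along trajectories shows that $L$ is stabilizing and $P_s\preceq Y_s^\intercal Y_s$. Hence $\|P\|\le2^{2^{Cd}}$, and Lemma 2 applies.

*Upper bound for $n=1$.* Choose $L_s=B_s^\intercal A_s/\|B_s\|^2$ if $B_s\ne0$, and $L_s=0$ otherwise. This minimizes every $|F_s|$, so it is stabilizing. Also $\|L_s\|\le2$ and $F_s\in\{0,\pm1,\pm2\}$.

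Twice (2) is a linear system with the nonsingular integer matrix $2I-2\operatorname{diag}(F_s^2)H$. Each row has absolute sum at most $10$, and each entry of the right-hand side is at most $10$. Cramer's rule gives $\|P\|\le\|W\|\le d\,10^{d+1}$. Lemma 2 completes the proof. □

## Appendix IV
## Proof of Theorem 3

*Part 1.* Let $\alpha_j=2+j2^{-N}$ for $0\le j<2^{N/2}$, and let $\mathcal G_j$ be the event that $\hat L$ stabilizes $\theta(\alpha_j,0)$. These events are disjoint by Proposition 2(3). Choose $j$ with $\mathbb P_2(\mathcal G_j)\le2^{-N/2}$, and put $h=\alpha_j-2\le2^{-N/2}$.

Include the learner's random seed in the data. The likelihood ratio of $\mathbb P_{2+h}$ to $\mathbb P_2$ is
$$Z_h=\exp(hX-h^2S/2),\qquad S=\sum_{t\le T:s_t=\mathsf c}x_t(1)^2,$$
where the statistic $X$ does not depend on $h$. We have $Z_h^2=Z_{2h}e^{h^2S}$ and $\mathbb E_2Z_{2h}=1$. The Cauchy–Schwarz inequality therefore gives
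$$\mathbb P_{\alpha_j}(\mathcal G_j,\ S\le2^N)\le\sqrt{e\,\mathbb P_2(\mathcal G_j)}\le2\cdot2^{-N/4}.$$
Since $S\le\sum_{t\le T}\|x_t\|^2$, part 1 follows.

*Part 2.* Use the same $\alpha_j$, and let $q=\lceil\log_2(10T)\rceil$. With probability at least $0.9$, none of the first $T$ complete rounds begins a run of $q$ rounds avoiding $\mathsf z$. On this event, each $t\le T$ is at most $\ell=(q+1)(k+4)$ steps after the start or a visit to $\mathsf z$. By Markov's inequality, $\sum_{t\le T}(\nu_t^2+\|w_t\|^2)\le40T$ with probability at least $0.9$.

Mode $\mathsf z$ erases the state, and in every mode
$$\|x_{t+1}\|\le3\Gamma\|x_t\|+\Gamma|\nu_t|+\|w_t\|.$$
On both events, $\|x_t\|\le\ell(3\Gamma)^\ell\sqrt{80T}$ for $t\le T$. Consequently,
$$\log_2\sum_{t\le T}\|x_t\|^2\le Ck\log_2\Gamma\,\log_2(2T)\le N$$
if $c$ is small enough. By part 1, the success probability is at most $0.2+2\cdot2^{-N/4}<\frac13$. □

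## Appendix V
## Proof of Theorem 4

The systems $\theta_0$ and $\theta_\beta$ differ only in the input coefficient of mode $\mathsf c$. Over any fixed time interval starting at $1$,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\beta)=\frac{\beta^2}2\,\mathbb E_0\sum_{t:s_t=\mathsf c}u_t^2. \tag{11}$$
When this is at most $\frac12$, Pinsker's inequality bounds the total variation distance by $\frac12$.

*Part 1.* Since $\bar L_{\mathsf c}=0$, the quantity (11) is at most $\frac12$. Suppose $\hat L$ stabilizes $\theta_0$ with $\mathbb P_0$-probability above $\frac34$. Then, with $\mathbb P_\beta$-probability at least $\frac14$, Proposition 2(2) gives $\|\hat L_{\mathsf o_1}\|\ge2^N$. Such a gain has average cost at least $\rho_{\mathsf o_1}4^N\ge4^N/(k+4)$.

On $\theta_\beta$, apply $u=-(x(3)-2x(1))/\beta$ in mode $\mathsf c$ and zero elsewhere. Without noise, this erases any state within $k+3$ steps, during which its norm grows by a factor of at most $4N$. The optimal average cost is thus at most $CN^22^N$. The ratio of the two costs exceeds $2^{N/2}$ for large $k$.

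*Part 2.* We first relate regret to input errors. For a system with $\Lambda=\|P\|$, put
$$\lambda_j=1-(1-1/\Lambda)^j,\qquad\tilde u_t=u_t+L^\theta_{s_t}x_t.$$
We may assume that the expected cost is finite. Multiply (4) by $\lambda_j$ and use $\|x\|^2\ge\|x\|_{P_s}^2/\Lambda$ to obtain
$$\begin{aligned}&\mathbb E\big[\|x_t\|^2+u_t^2+\lambda_j\|x_{t+1}\|^2_{P_{s_{t+1}}}\big]\\&\qquad\ge\mathbb E\big[\lambda_{j+1}\|x_t\|^2_{P_{s_t}}+\lambda_j(\tilde u_t^2+\operatorname{Tr}\bar P_{s_t})\big].\end{aligned}$$
Sum this with $j=T-t$. By (4), the expected cost of $L^\theta$ is at most $\sum_{t\le T}\mathbb E\operatorname{Tr}\bar P_{s_t}$. Since $\sum_j(1-\lambda_j)=\Lambda$, for $T\ge2\Lambda$ we get
$$\mathcal R_T\ge\frac12\sum_{t\le T/2}\mathbb E\tilde u_t^2-3\Lambda^2. \tag{12}$$

Set $\kappa=4^N/(144\sqrt k)$ and $\beta=\beta_T=(\kappa\sqrt T)^{-1/2}$. For large $T$, Lemma 1 applies to $\theta_0$ and $\theta_\beta$. In particular, $\Lambda$ is bounded in terms of $k$ for both systems.

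Proposition 2(2) gives $P_{\mathsf o_1}(1,1)\ge4^N$ on $\theta_0$. Thus, on $\theta_\beta$, the number $p=\bar P_{\mathsf c}(1,1)$ satisfies $p\ge4^N/3$, and $\beta^2p\le1$ for large $T$. By (3), the optimal input in mode $\mathsf c$ is zero on $\theta_0$ and is $-\gamma v_t$ on $\theta_\beta$, where
$$v_t=x_t(3)-2x_t(1),\qquad\gamma=\frac{\beta p}{1+\beta^2p}\ge\frac{\beta4^N}6.$$

With sums over $t\le T/2$ such that $s_t=\mathsf c$, define
$$U=\sum u_t^2,\qquad U'=\sum(u_t+\gamma v_t)^2,\qquad V=\sum v_t^2.$$
Mode $\mathsf c$ occurs at least once every $k+4\le2k$ steps. For $t\ge2$, given the modes and the history through $u_{t-1}$, the variable $v_t$ is Gaussian with variance $5$. Hence $|v_t|\ge1$ with conditional probability at least $\frac12$. Comparison with a binomial variable gives $\mathbb P_0(V\ge T/(16k))\ge\frac78$ for large $T$, uniformly over learners. On this event,
$$U+U'\ge\gamma^2V/2\ge18\kappa\sqrt T.$$

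Suppose $\mathbb E_0U\le\kappa\sqrt T$. By Markov's inequality, $U\le8\kappa\sqrt T$ with $\mathbb P_0$-probability at least $\frac78$. Therefore
$$\mathbb P_0(U'\ge10\kappa\sqrt T)\ge\tfrac34.$$
By (11), the same event has $\mathbb P_\beta$-probability at least $\frac14$.

In all cases, then, $\max\{\mathbb E_0U,\mathbb E_\beta U'\}\ge\kappa\sqrt T$. Substituting this in (12) proves the claim for large $T$. □

## Appendix VI
## Proof of Theorem 5

Lemma 1 gives $\delta(\theta)\ge1/(12\|P\|)$. By (4), any causal input that brings the noise-free state from $(x,s)$ to zero in bounded time has expected cost at least $\|x\|^2_{P_s}$. For parts 1 and 2, it therefore suffices to bound the cost of such an input.

*Part 1.* The case $n=1$ follows from the bound $\|P\|\le d\,10^{d+1}$ in Appendix III. For $n=2$, define $K_s^0=\{0\}$ and
$$\bar K_s^j=\bigcap_{s':H_{ss'}>0}K_{s'}^j,\qquad K_s^{j+1}=\{x:A_sx\in\bar K_s^j+\operatorname{Im}B_s\}.$$
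The subspace $K_s^j$ consists of the states that can be brought to zero in $j$ steps from mode $s$. These subspaces increase with $j$, and become constant once two consecutive families agree. Since the system is deadbeat, $K_s^{2d}=\mathbb R^2$ for every $s$.

In the plane, sums and intersections of subspaces create no new lines. Taking a preimage replaces a normal vector $v$ by $A_s^\intercal v$, or produces $\ker A_s$. By induction, each line among the $K_s^j$ has an integer normal with entries of magnitude at most $2\cdot4^j$.

For $x\in K_s^{j+1}$ and $j<2d$, the requirement $A_sx+B_su\in\bar K_s^j$ consists of at most two linear equations with integer coefficients of magnitude at most $C^d$. It has a solution with at most two nonzero entries and $\|u\|\le C^d\|x\|$. Applying such inputs for $2d$ steps costs at most $2^{Cd^2}\|x\|^2$.

*Part 2.* For each $i$, the equation
$$[B,AB,\dots,A^{n-1}B]\,v=-A^ne_i$$
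is solvable. Its coefficients are integers of magnitude at most $(2n)^n$. Cramer's rule gives a solution with at most $n$ nonzero entries, each of magnitude at most $n!\,(2n)^{n^2}$. The corresponding input erases $e_i$ at cost at most $(2n)^{Cn^2}$. Summing over $i$ bounds $\operatorname{Tr}P$.

*Part 3.* In $\theta(2,0)$, replace $B_{\mathsf o_1}=e_2$ by $e_2+2^{-N}e_1$. A round starting from $re_1$ now has $y_0=r+2^{-N}y_N$. By (9),
$$r=-\sum_{j<N}2^{-j-1}\eta_j,\qquad\text{so}\qquad\sum_j\eta_j^2\ge3r^2.$$
By (8), each round multiplies the second moment by at least $24N$, whatever the inputs. The perturbed system is not stabilizable.

*Part 4.* Let $A_{\mathsf l}$ and $A_{\mathsf r}$ be the state matrices of modes $\mathsf l_i$ and $\mathsf r_i$. Take an i.i.d. uniform mode $s\in\{\mathsf l,\mathsf r\}$ and a state $(r,z_1,\dots,z_{k+2})$, with $r\in\mathbb R$ and $z_i\in\mathbb R^3$. The noise-free dynamics are
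$$\begin{aligned}z_1^+&=2re_1+u(1)e_2,\\z_2^+&=A_{\mathsf l}z_1+u(2)e_2,\\z_{i+1}^+&=A_sz_i+u(i+1)e_2,\qquad2\le i\le k+1,\\r^+&=\mathbf 1\{s=\mathsf l\}\big(z_{k+2}(3)-2z_{k+2}(1)\big).\end{aligned}$$
All coefficients lie in $\{0,\pm1,\pm2\}$. The contents of each cell travel around a ring of $k+3$ cells, performing one round of $\theta(2,0)$ per circuit. Applying the deadbeat gain of Proposition 2 cell by cell erases the state within two circuits.

Now replace $u(1)e_2$ by $u(1)(e_2+2^{-N}e_1)$. Fix any gain, and follow the contents of cell $r$ through one circuit. Condition on all earlier modes and on the first two modes of this circuit. The input that sets a midpoint is then determined by the dyadic interval selected so far, even if the gain uses other cells. Thus $y_0,\dots,y_N$ are well defined, and the calculation in part 3 applies conditionally.

Every circuit multiplies $\mathbb E r^2$ by at least $24N$. The perturbed system is therefore not stabilizable, and $\delta(\theta)\le2^{-N}$. □
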